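\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\numberwithin{equation}{section}

\begin{document}
\title{The Sample Size Needed for a Principal Component of Non-Gaussian and Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hauser, Lember, Matzinger and Kangro bounded the number of i.i.d.\ Gaussian observations needed to estimate a given principal component with prescribed accuracy and confidence. We sharpen their bound and extend it to independent observations that need not be Gaussian, identically distributed, or built from independent coordinates. The spectrum is arbitrary, the failure probability is exponentially small, and the dimension does not appear. Under a standard tail condition, dependence and heterogeneity enter only through the mean square of one explicit quadratic form. For sub-Gaussian data the resulting error bound is sharp up to constants for every spectrum. For i.i.d.\ log-concave data it reduces to the optimal Gaussian bound. The proof replaces the usual perturbation series by a martingale, and gives a leverage-weighted expansion of the eigenvector.
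\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent centred random vectors in $\R^p$, $p\geq2$. They may record, for instance, asset returns in $n$ periods or gene activity in $n$ experiments. Principal component analysis uses the eigenvectors of
\[
\widehat\Sigma=\frac1n\sum_{k=1}^nX_kX_k^\top
\]
as estimates of the eigenvectors of $\Sigma=\E\widehat\Sigma$. Before interpreting one of these vectors, one needs to know whether $n$ is large enough for it to be reliable. Such data are seldom Gaussian, their uncorrelated coordinates are seldom independent, and their law may change from one observation to the next. We determine how these features affect the required sample size.

Let $\lambda_1\geq\dots\geq\lambda_p>0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $\mu_1,\dots,\mu_p$. (A singular $\Sigma$ can be restricted to its range.) Fix $i$ such that $\lambda_i$ is simple. Let $\theta\in[0,\pi/2]$ be the angle between $\mu_i$ and the eigenvector belonging to the $i$-th largest eigenvalue $\widehat\lambda_i$ of $\widehat\Sigma$, with $\theta=\pi/2$ if $\widehat\lambda_i$ is multiple. Put $g=\min_{j\neq i}|\lambda_j-\lambda_i|$ and
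\[
r=\sum_{j\neq i}\frac{\lambda_j}{|\lambda_j-\lambda_i|},\qquad
S=\sum_{j\neq i}\frac{\lambda_i\lambda_j}{(\lambda_j-\lambda_i)^2},\qquad
\kappa=\max_{j\neq i}\frac{\lambda_i\lambda_j}{(\lambda_j-\lambda_i)^2}.
\]
We write $|x|$ for the Euclidean norm, $\|A\|$ and $\|A\|_{\HS}$ for the operator and Hilbert--Schmidt norms, and $\|\xi\|_s=(\E|\xi|^s)^{1/s}$.

For i.i.d.\ Gaussian data and fixed $\Sigma$, Anderson's theorem \cite{anderson} shows that $n\sin^2\theta$ converges in law to a weighted sum of $\chi_1^2$ variables, with total weight $S$ and largest weight $\kappa$. This suggests that about $(S+t\kappa)/q^2$ observations should give $\sin\theta\leq q$ with probability $1-e^{-t}$. The finite-sample bounds obtained from the Davis--Kahan theorem and the effective rank \cite{yws,kl1,kl2} can be much larger. Hauser, Lember, Matzinger and Kangro \cite[Theorem 1.1]{hlmk} obtained, for Gaussian data, the sample size $\max(p,t,\Psi)$, where
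\begin{equation}\label{old}
\Psi\asymp\max\Bigl(1+\frac{\lambda_i}{g},\frac{\lambda_i}{q^2g}\Bigr)\,
\max\Bigl(\Bigl(1+\frac{\lambda_i}{g}\Bigr)t,\ r\Bigr).
\end{equation}
Their statement is conditional on an event involving the population eigenvalue nearest to $\widehat\lambda_i$, and its failure probability is $pe^{-t}$ divided by the probability of that event.

Jirak and Wahl \cite{jw} developed relative perturbation bounds for $r$ below the order $\sqrt n$. Wahl \cite{wahl} proved expansions of all orders under a weighted norm condition, which holds for i.i.d.\ sub-Gaussian data when $n\gtrsim(\lambda_i/g)(r+\lambda_i/g)$. The product $r\lambda_i/g$ from \eqref{old} thus remains. It was recently removed by Dinh, Le and Ho \cite[Theorem 3.1]{dlh} for the leading eigenvector of i.i.d.\ data with eight-wise independent sub-Gaussian coordinates. Their result is stated at a fixed confidence level, its constants depend on the number of eigenvalues above $\lambda_1/2$, and its proof uses concentration of all quadratic forms of the data.

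We allow any index and any spectrum, and assume no concentration of quadratic forms. Our only hypothesis on $Z_k=\Sigma^{-1/2}X_k$ is that, for some $K,\gamma\geq1$,
\begin{equation}\label{tail}
\bigl\|\,|AZ_k|\,\bigr\|_s\leq K\bigl(\|A\|_{\HS}+s^{\gamma/2}\|A\|\bigr)
\quad\text{for all $k$, all $s\geq2$ and all matrices $A$.}
\end{equation}
This holds with $\gamma=1$ for sub-Gaussian data, meaning that $\|\langle w,Z_k\rangle\|_s\leq K_0\sqrt s\,|w|$ for all $w$ and $s\geq2$; then $K$ depends only on $K_0$. By Paouris' inequality \cite{paouris,allopt}, it holds with $\gamma=2$ and an absolute $K$ for i.i.d.\ log-concave data. One further parameter is needed:
\begin{equation}\label{V}
V^2=\frac1n\sum_{k=1}^n\E Q_k^2,\qquad
Q_k=\sum_{j\neq i}\frac{\langle X_k,\mu_j\rangle^2-\lambda_j}{\lambda_j-\lambda_i}.
\end{equation}
Throughout, $C$ and $c$ denote positive constants that depend only on $K$ and $\gamma$ and may change from line to line. Our main result is as follows.

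\begin{theorem}\label{main}
Assume \eqref{tail}, and let $q\in(0,1)$ and $t\geq1$. If
\begin{equation}\label{new}
n\geq C\max\Bigl(\frac{S+t\kappa}{q^2},\ \frac{V\sqrt\kappa}{q},\ i,\ t^{2\gamma-1},\ V^{2-1/\gamma}\Bigr),
\end{equation}
then $\Prob[\sin\theta\leq q]\geq1-e^{-t}$.
\end{theorem}

\begin{corollary}\label{cases}
We have $\Prob[\sin\theta\leq q]\geq1-e^{-t}$ in each of the following cases.
\begin{enumerate}
\item[(a)] The data are i.i.d.\ and log-concave, and $n\geq C\max\bigl((S+t\kappa)/q^2,\,i,\,t^3\bigr)$.
\item[(b)] The data are i.i.d.\ and sub-Gaussian, $Z_1$ has independent coordinates in some orthonormal basis, and $n\geq C\max\bigl((S+t\kappa)/q^2,\,i,\,t\bigr)$.
\item[(c)] The data are sub-Gaussian, and $n\geq C\max\bigl((S+t\kappa)/q^2,\,r\sqrt\kappa/q,\,i,\,t\bigr)$.
\end{enumerate}
\end{corollary}

Case (b) includes Gaussian data. Since $S\leq r\lambda_i/g$, $\kappa\leq(\lambda_i/g)(1+\lambda_i/g)$ and $i\leq1+r$, its sample size is at most a constant times \eqref{old}. The conditioning, the factor $p$ in the probability and the requirement $n\geq p$ are all removed. Case (c) comes from the crude estimate $V\leq Cr$. For i.i.d.\ data and $g\leq\lambda_i/2$, a bound of that form can also be extracted from \cite{wahl}; the gain in Theorem \ref{main} is the replacement of $r$ by $V$.

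Theorem \ref{main} follows from a description of the whole error vector. Define
\begin{gather}
\tau=t+\frac{V^2}{n},\qquad
\eps^2=\frac{i+S+\tau\kappa+\tau^{2\gamma-1}}{n},\label{eps}\\
B=\sum_{j\neq i}\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_j-\lambda_i}\,\mu_j\mu_j^\top,\qquad
\Gamma=\sum_{k=1}^n\frac{\langle X_k,\mu_i\rangle}{n+Q_k}
\sum_{j\neq i}\frac{\langle X_k,\mu_j\rangle}{\lambda_i-\lambda_j}\,\mu_j.\nonumber
\end{gather}
Thus $\|B\|_{\HS}^2=S$ and $\|B\|^2=\kappa$. The vector $\Gamma$ is the classical first-order term, except that observation $k$ has weight $1/(n+Q_k)$ in place of $1/n$.

\begin{theorem}\label{expansion}
Assume \eqref{tail}, $t\geq1$ and $\eps\leq c$. Fix a matrix $A$ with $p$ columns. With probability at least $1-e^{-t}$, we have $\max_k|Q_k|\leq n/4$, the eigenvalue $\widehat\lambda_i$ is simple, and it has an eigenvector $\mu_i+\Delta$ with $\Delta\perp\mu_i$, $|\Delta|\leq1$ and
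\begin{equation}\label{expansionbound}
|A\Delta|+\frac1\eps\,|A(\Delta-\Gamma)|\leq C\,\frac{\|AB\|_{\HS}+\sqrt\tau\,\|AB\|}{\sqrt n}.
\end{equation}
\end{theorem}

A row vector $A$ gives a bound for a single loading. The choice $A=I$ gives
\begin{equation}\label{rate}
\sin\theta\leq|\Delta|\leq C\Bigl(\sqrt{\frac{S+t\kappa}{n}}+\frac{V\sqrt\kappa}{n}\Bigr).
\end{equation}
The last term is a bias, caused by correlation between the weights and the summands of $\Gamma$. A bias due to heterogeneous noise in additive matrix models is studied in \cite{lww}. The next theorem shows that \eqref{rate} cannot be improved for any spectrum.

\begin{theorem}\label{lower}
There are absolute constants $c,t_0>0$ with the following property. Fix $\Sigma$ and $i$. If the data are i.i.d.\ Gaussian, $t\geq t_0$ and $\eps\leq c$ (with $\gamma=1$), then
\[
\Prob\Bigl[\sin\theta\geq c\Bigl(\sqrt{\frac{S+t\kappa}{n}}+\frac{V\sqrt\kappa}{n}\Bigr)\Bigr]>e^{-t}.
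\]
Moreover, for every $0\leq v\leq(r-1-\sqrt\kappa)/2$, the same holds for i.i.d.\ data from some sub-Gaussian law with covariance $\Sigma$, an absolute constant $K_0$, and $V=v$.
\end{theorem}

For $\gamma=1$ we have $\eps\leq c$ once $n\geq C(i+t+S+t\kappa+V\sqrt\kappa)$. Hence the first two entries of \eqref{new} have the optimal order whenever their maximum exceeds this threshold by a large constant factor. We do not claim that the last three entries are optimal.

\begin{example}
Let $i=1$, $\lambda_1=1$ and $\lambda_j=1-\frac12\sqrt{j/p}$ for $2\leq j\leq p$. Then
\[
g\asymp p^{-1/2},\qquad \kappa\asymp r\asymp p,\qquad S\asymp p\log p .
\]
Fix $t\geq t_0$ and a small $q$. The conditions of \cite{hlmk,wahl} require $n\gtrsim p^{3/2}$. There are $p-1$ eigenvalues above $\lambda_1/2$, so the constants in \cite{dlh} depend on $p$. By Corollary \ref{cases}, of the order of $p\log p$ observations suffice for every log-concave law, and by Theorem \ref{lower} this order is correct for the Gaussian law. On the other hand, Theorem \ref{lower} provides a sub-Gaussian law with the same covariance and $V\asymp p$, for which the correct order is $p^{3/2}$. Dependence between uncorrelated coordinates can therefore change the sample size by a power of the dimension.
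\end{example}

\section{Outline of the Proof}

After a rotation and a rescaling we may assume that $\Sigma$ is diagonal and $\lambda_i=1$. Write $\mu=\mu_i$. Let $R$ be diagonal with $R_{ii}=0$ and $R_{jj}=1/(\lambda_j-1)$ for $j\neq i$, and let $T=\Sigma R$. Then
\[
B=\Sigma^{1/2}R,\qquad Q_k=Z_k^\top TZ_k-\tr T,\qquad
\Gamma=-B\sum_k\frac{Z_kZ_k^\top}{n+Q_k}\,\mu .
\]
Note that $B_{jj}^2=T_{jj}R_{jj}$. For $j<i$ we have $T_{jj}=1+R_{jj}$, so $0<R_{jj}\leq\min(|B_{jj}|,B_{jj}^2)$. For $j>i$ we have $|R_{jj}|=1+|T_{jj}|$, so $|T_{jj}|\leq\min(|B_{jj}|,B_{jj}^2)$. Therefore
\begin{equation}\label{spectral}
\|T\|,\|R\|\leq1+\sqrt\kappa,\qquad \|T\|_{\HS}^2\leq2(i+S),\qquad \tr|T|=r\leq i+S .
\end{equation}

We first explain the idea informally. Let $W=n^{-1}\sum_kZ_kZ_k^\top-I$. To first order, $\Delta\approx-BW\mu$. Apart from the movement of the eigenvalue, the higher orders replace $W$ by
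\[
W-WTW+WTWTW-\dots=W(I+TW)^{-1}.
\]
Series of this kind are controlled in \cite{hlmk,wahl} through the norm of $|T|^{1/2}W|T|^{1/2}$. For Gaussian data this norm is small only if $n\gg r\|T\|$, which explains the product in \eqref{old}. We shall work directly with the closed form, and insert the observations one at a time.

For symmetric $T,F$ with $I+TF$ invertible, put
\[
\Phi(T,F)=F(I+TF)^{-1},\qquad \Pi=(I+TF)^{-1}=I-T\Phi(T,F).
\]
The matrices $\Phi(T,F)$ and $T'=\Pi T=T-T\Phi(T,F)T$ are symmetric. For symmetric $D$,
\begin{align}
I+T(F+D)&=(I+TF)(I+T'D),\label{factor}\\
\Phi(T,F+D)&=\Phi(T,F)+\Pi^\top\Phi(T',D)\,\Pi,\label{compose}
\end{align}
the latter provided that $I+T'D$ is invertible. Indeed, $\Phi(T,F)=\Pi^\top F$ gives $\Phi(T,F+D)-\Phi(T,F)=\Pi^\top D(I+T(F+D))^{-1}$, and one then uses \eqref{factor}.

Call a symmetric matrix \emph{admissible} if it can be joined to $0$ by a continuous path of symmetric matrices $F$ along which $I+TF$ is invertible. This property identifies the index of the perturbed eigenvalue, so that no conditioning on a random index is needed.

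\begin{lemma}\label{algebra}
Let $F$ be admissible, and put $\cE=\Phi(T,F)$, $G=R-B\cE B$ and $f=\mu^\top\cE\mu$. Suppose that $|f|\,\|G\|<1$. Then the $i$-th eigenvalue of $\widetilde\Sigma=\Sigma+\Sigma^{1/2}F\Sigma^{1/2}$ is simple and equals $1+h$ with $|h|\leq|f|$. It has an eigenvector $\mu+\Delta$ with $\Delta\perp\mu$ and
\begin{equation}\label{exact}
\Delta=-B\cE\mu+hG\Delta .
\end{equation}
\end{lemma}

We apply the lemma to $\widetilde\Sigma=\widehat\Sigma/z$, which has the same ordered eigenvectors as $\widehat\Sigma$. This corresponds to $F=\widehat F$, where
\[
z=1-\frac{\tr T}{n},\qquad \widehat F=\frac1{nz}\sum_kZ_kZ_k^\top-I .
\]
By \eqref{spectral}, $|z-1|\leq\eps^2$. The reason for this choice is the identity
\begin{equation}\label{rankone}
\Phi\Bigl(T,\frac{Z_kZ_k^\top}{nz}\Bigr)=\frac{Z_kZ_k^\top}{nz+Z_k^\top TZ_k}=\frac{Z_kZ_k^\top}{n+Q_k}.
\end{equation}
The trace of $T$ cancels in the denominator, and only the fluctuation $Q_k$ is left.

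In proving Theorem \ref{expansion} we replace $\tau$, also in \eqref{eps}, by the smallest even integer $m\geq\tau$. Since $m\leq3\tau$, this affects only the constants. Put $\delta=\sqrt{m/n}$. The main step is the following.

\begin{proposition}\label{key}
If $\eps\leq c$, there are random matrices $\cE,\cR$ such that, for all $x,y\in\R^p$,
\begin{equation}\label{isotropic}
\|x^\top\cE y\|_m\leq C\delta|x||y|,\qquad \|x^\top\cR y\|_m\leq C\eps\delta|x||y|,
\end{equation}
and there is an event $\Omega_0$ of probability at least $1-(C\eps)^m$ on which $\widehat F$ is admissible, $\max_k|Q_k|\leq n/4$ and
\[
\Phi(T,\widehat F)=\cE=\sum_k\frac{Z_kZ_k^\top}{n+Q_k}-I+\cR .
\]
\end{proposition}

To prove it, we use \eqref{compose} to write $\cE$ as a martingale with a small drift. The increments are small as long as the current matrix $T'$ is not much larger than $T$. Conversely, Gaussian averaging turns \eqref{isotropic} into a norm bound for $T'-T$, with no logarithmic loss. A truncation makes this argument non-circular.

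Several ingredients have precedents. The factor $z$ is Lawley's correction to a sample eigenvalue \cite{lawley}, and a scalar factor is also divided out in \cite{dlh}. Denominators like those in \eqref{rankone} are familiar from deterministic equivalents of resolvents; see for example \cite{lc}. Inserting observations one by one to obtain an approximate resolvent martingale is the method of Cheng and Montanari \cite{cm} for ridge regression. Their resolvent is positive definite, whereas ours may be indefinite and has no a priori bound. Moment estimates for products of random matrices close to the identity, related to Step 3 below, appear in \cite{hntw}. Gaussian averaging is a classical device, used for instance in \cite{allopt}.

\section{Technical Details}

\begin{proof}[Proof of Lemma \ref{algebra}]
Let the subscript $\perp$ denote compression to $\mu^\perp$. Since $T_\perp^{-1}=I-\Sigma_\perp^{-1}$ and the $i$-th row and column of $T$ vanish,
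\begin{gather*}
\widetilde\Sigma_\perp-I=\Sigma_\perp^{1/2}(T_\perp^{-1}+F_\perp)\Sigma_\perp^{1/2},\\
\det(I+TF)=\det T_\perp\,\det(T_\perp^{-1}+F_\perp).
\end{gather*}
Along an admissible path, no eigenvalue of $\widetilde\Sigma_\perp$ can therefore reach $1$. Thus $\widetilde\Sigma_\perp$, like $\Sigma_\perp$, has $i-1$ eigenvalues above $1$ and $p-i$ below $1$.

The matrix $(T_\perp^{-1}+F_\perp)^{-1}$, extended by zero, equals $(I+TF)^{-1}T=T-T\cE T$. Hence $G$ is the extension by zero of $(\widetilde\Sigma_\perp-I)^{-1}$, and every eigenvalue of $\widetilde\Sigma_\perp$ is at distance at least $1/\|G\|>|f|$ from $1$. By Cauchy interlacing, the same is true of every eigenvalue of $\widetilde\Sigma$ with index different from $i$.

Let $w=\mu-B\cE\mu$, so that $\Sigma^{1/2}w=\mu-T\cE\mu=(I+TF)^{-1}\mu$. Using $(I-\Sigma^{-1})\mu=0$ and $(I-\Sigma^{-1})T=I-\mu\mu^\top$, we obtain
\[
(\widetilde\Sigma-I)w=\Sigma^{1/2}\bigl(-(I-\mu\mu^\top)\cE\mu+\cE\mu\bigr)=f\mu .
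\]
As $|w|\geq1$, some eigenvalue $1+h$ of $\widetilde\Sigma$ satisfies $|h|\leq|f|$. It must be the $i$-th, and it is simple. Since it is not an eigenvalue of $\widetilde\Sigma_\perp$, its eigenvector is not orthogonal to $\mu$ and can be written as $\mu+\Delta$ with $\Delta\perp\mu$. Now
\[
(\widetilde\Sigma-I)(\Delta+B\cE\mu)=h(\mu+\Delta)-f\mu,\qquad \Delta+B\cE\mu\in\mu^\perp,
\]
and multiplication by $G$ gives \eqref{exact}.
\end{proof}

Until the end of the proof of Theorem \ref{expansion}, $\eps$ is assumed to be sufficiently small in terms of $K$ and $\gamma$. Put
\[
H=\eps/\delta,\qquad [A]=\|A\|+\|A\|_{\HS}/\sqrt m .
\]
We have $H^2\geq1+\kappa$ and $mH^2=\eps^2n\geq i+S$. The definitions and \eqref{spectral} give
\begin{equation}\label{scales}
\begin{gathered}
[T],[B]\leq3H,\qquad \|R\|\leq2H,\qquad V/n\leq\delta\leq\eps,\\
H/n\leq\eps\delta,\qquad m^\gamma\leq\eps\delta n,\qquad m^\gamma H\leq\eps^2n .
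\end{gathered}
\end{equation}
We need three elementary lemmas on moments.

\begin{lemma}\label{binomial}
Let $N\geq2$ be an integer. Let $\eta$ and $\alpha\geq0$ be measurable with respect to a $\sigma$-field $\mathcal G$, with $\|\eta\|_N\leq1$ and $\|\alpha\|_N\leq b\leq(2eN^\gamma)^{-1}$. If $\E[|\xi|^s\mid\mathcal G]\leq(\alpha s^\gamma)^s$ for $2\leq s\leq N$, then
\[
\E(\eta+\xi)^N\leq1+N\E[\eta^{N-1}\xi]+CN^2b^2 .
\]
\end{lemma}

\begin{proof}
By conditioning and H\"older's inequality, the terms of degree at least two in $\xi$ contribute at most
\[
\sum_{s=2}^N\binom Ns(bs^\gamma)^s\leq\sum_{s=2}^N(eNbs^{\gamma-1})^s
\leq(eNb)^2\sum_{s\geq2}s^{2\gamma-2}2^{2-s}.\qedhere
\]
\end{proof}

For a function of $Z_1,\dots,Z_k$, let $\E_k$ denote integration over $Z_k$ alone, and put $\|\xi\|_{s,k}=(\E_k|\xi|^s)^{1/s}$. A sequence is \emph{predictable} if its $k$-th term depends only on $Z_1,\dots,Z_{k-1}$. We call matrices $W_k=W_k(Z_1,\dots,Z_k)$, $1\leq k\leq n$, \emph{$a$-regular} if, almost surely, for all unit vectors $x,y$, all $k$ and all $s\geq2$,
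\[
\|x^\top W_ky\|_{s,k}\leq\frac{as^\gamma}{n},\qquad\text{and}\qquad \sum_{k=1}^n\|\E_kW_k\|\leq a\delta .
\]

\begin{lemma}\label{transform}
Let $(W_k)$ be $a$-regular, let $(x_k)$ and $(y_k)$ be predictable vectors, and let $N\in\{m,2m\}$. Then
\[
\Bigl\|\max_k\Bigl|\sum_{l\leq k}x_l^\top W_ly_l\Bigr|\Bigr\|_N\leq Ca\delta\,\bigl\|\max_k|x_k||y_k|\bigr\|_N .
\]
\end{lemma}

\begin{proof}
We may assume that $a=1$ and that the norm on the right equals $1$. The conditional means contribute at most $\delta$. What remains is a martingale $M_k$ with $M_0=0$ and
\[
\|M_k-M_{k-1}\|_{s,k}\leq2|x_k||y_k|s^\gamma/n .
\]
Put $u_k=\max(\delta,\|M_k\|_N)$. Apply Lemma \ref{binomial} with $\eta=M_{k-1}/u_{k-1}$, $\xi=(M_k-M_{k-1})/u_{k-1}$ and $b=2/(n\delta)$. This is allowed because $bN^\gamma\leq C\eps$ by \eqref{scales}. Since $N$ is even and the linear term vanishes, $u_k^N\leq(1+Cm/n)u_{k-1}^N$. Hence $u_n\leq C\delta$, and Doob's inequality completes the proof.
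\end{proof}

\begin{lemma}\label{averaging}
Let $N\in\{m,2m\}$. Suppose that a finite family of random matrices $M_k$ satisfies $\|\max_k|x^\top M_ky|\|_N\leq a|x||y|$ for all $x,y$. Then, for deterministic matrices $A,A'$,
\begin{align*}
\bigl\|\max_k\|AM_kA'\|\bigr\|_N&\leq Ca[A][A'],\\
\bigl\|\max_k\|AM_kA'\|_{\HS}\bigr\|_N&\leq Ca[A]\,\|A'\|_{\HS}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\omega,\omega'$ be independent standard Gaussian vectors, independent of the $M_k$. For deterministic $M$,
\[
\|\omega^\top M\omega'\|_N=\|\omega_1\|_N\,\bigl\|\,|M\omega'|\,\bigr\|_N\geq\|\omega_1\|_N^2\|M\|\geq cN\|M\| .
\]
By Fubini's theorem and Gaussian concentration,
\begin{align*}
cN\bigl\|\max_k\|AM_kA'\|\bigr\|_N&\leq\bigl\|\max_k|\omega^\top AM_kA'\omega'|\bigr\|_N\\
&\leq a\,\bigl\|\,|A^\top\omega|\,\bigr\|_N\,\bigl\|\,|A'\omega'|\,\bigr\|_N\leq CaN[A][A'].
\end{align*}
For the second claim, apply the first to each column $y$ of $A'$, noting that $[y]\leq2|y|$. Then add the squares using the triangle inequality in $L^{N/2}$.
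\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Let $\Theta_k=\E Z_kZ_k^\top$. Then $\sum_k\Theta_k=nI$, and $\|\Theta_k\|\leq C$ by \eqref{tail}. Thus $\widehat F=\sum_kD_k$, where
\[
D_k=\frac{Z_kZ_k^\top}{nz}-\frac{\Theta_k}{n}.
\]

\emph{Step 1: a truncated process.}
We construct admissible matrices $F_0=0,F_1,\dots,F_n$. With each of them we associate
\[
\cE_k=\Phi(T,F_k),\qquad \Pi_k=I-T\cE_k,\qquad T_k=\Pi_kT=T-T\cE_kT .
\]
Given $F_{k-1}$, put
\[
Y_k=|Z_k^\top(T_{k-1}-T)Z_k|+\frac{|T_{k-1}Z_k|^2}{n},\qquad \bar Y_k=\|Y_k\|_{2,k},
\]
and define $F_k=F_{k-1}+\chi_kD_k$, where
\begin{align*}
\pi_k&=\mathbf 1\Bigl\{[T_{k-1}]\leq4H,\ \sum_{l\leq k}\bar Y_l\leq\eps\delta n^2\Bigr\},\\
\chi_k&=\pi_k\,\mathbf 1\{|Q_k|\leq n/4,\ Y_k\leq\eps n\}.
\end{align*}
The sequence $(\pi_k)$ is predictable. Considering the last $k$ with $\pi_k=1$, we see that
\begin{equation}\label{budget}
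\sum_k\pi_k\bar Y_k\leq\eps\delta n^2 .
\end{equation}

We check that $F_k$ is admissible. If $\pi_k=1$, then $I-uT_{k-1}\Theta_k/n$ is invertible for $u\in[0,1]$, and $J_k=(I-T_{k-1}\Theta_k/n)^{-1}$ satisfies $\|J_k-I\|\leq CH/n$. Put $d_k=nz+Z_k^\top J_kT_{k-1}Z_k$. Since
\[
J_kT_{k-1}=T_{k-1}+T_{k-1}\Theta_kJ_kT_{k-1}/n,
\]
we have
\begin{equation}\label{denominator}
|d_k-(n+Q_k)|\leq CY_k .
\end{equation}
If $\chi_k=1$, it follows that $d_k\geq n/2$. Consequently,
\[
\det\Bigl(I+uJ_kT_{k-1}\frac{Z_kZ_k^\top}{nz}\Bigr)=1-u+\frac{ud_k}{nz}>0,\qquad u\in[0,1].
\]
By \eqref{factor}, we can therefore extend the admissible path from $F_{k-1}$ by moving first along $-\Theta_k/n$ and then along $Z_kZ_k^\top/(nz)$.

Let $U_k=\Phi(T_{k-1},\chi_kD_k)$. By \eqref{factor} and \eqref{compose},
\begin{equation}\label{recursion}
\Pi_k=(I-T_{k-1}U_k)\Pi_{k-1},\qquad \cE_k=\sum_{l\leq k}\Pi_{l-1}^\top U_l\,\Pi_{l-1}.
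\end{equation}
Applying \eqref{compose} to the two parts of $D_k$ gives the first formula below. The second is a definition, and both matrices are zero when $\chi_k=0$:
\begin{equation}\label{U}
U_k=\chi_k\Bigl(\frac{J_k^\top Z_kZ_k^\top J_k}{d_k}-\frac{\Theta_kJ_k}{n}\Bigr),\qquad
U_k^0=\chi_k\Bigl(\frac{Z_kZ_k^\top}{n+Q_k}-\frac{\Theta_k}{n}\Bigr).
\end{equation}

\emph{Step 2: $(U_k^0)$ and $(U_k)$ are $C$-regular, and $(U_k-U_k^0)$ is $C\eps$-regular.}
Fix $Z_1,\dots,Z_{k-1}$ with $\pi_k=1$, and fix unit vectors $x,y$. Write $J_kx=x+(H/n)x'$ and $J_ky=y+(H/n)y'$, so that $|x'|,|y'|\leq C$. By \eqref{tail}, the variable
\[
\zeta=1+\langle x,Z_k\rangle^2+\langle y,Z_k\rangle^2+\langle x',Z_k\rangle^2+\langle y',Z_k\rangle^2
\]
satisfies $\|\zeta\|_{s,k}\leq Cs^\gamma$. From \eqref{denominator} and \eqref{U} we get
\begin{equation}\label{increments}
|x^\top U_k^0y|\leq\frac{C\zeta}{n},\qquad
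|x^\top(U_k-U_k^0)y|\leq C\chi_k\frac{H+Y_k}{n^2}\,\zeta\leq\frac{C\eps\zeta}{n}.
\end{equation}
This proves the required moment bounds. We also have
\[
\Bigl|x^\top\Bigl(U_k^0-\frac{Z_kZ_k^\top-\Theta_k}{n}\Bigr)y\Bigr|
\leq\frac Cn\Bigl(\frac{|Q_k|}{n}+\frac{Y_k}{\eps n}\Bigr)\zeta .
\]
For $\chi_k=1$ this follows by comparing denominators. For $\chi_k=0$ it holds because the bracket on the right is at least $1/4$. The matrix $Z_kZ_k^\top-\Theta_k$ has mean zero, so the Cauchy--Schwarz inequality, \eqref{scales} and \eqref{budget} give
\[
\sum_k\|\E_kU_k^0\|\leq\frac C{n^2}\sum_k\pi_k\Bigl(\|Q_k\|_2+\frac{\bar Y_k}{\eps}\Bigr)\leq C\Bigl(\frac Vn+\delta\Bigr)\leq C\delta .
\]
In the same way, \eqref{increments} gives
\[
\sum_k\|\E_k(U_k-U_k^0)\|\leq\frac C{n^2}\sum_k\pi_k(H+\bar Y_k)\leq C\eps\delta .
\]

\emph{Step 3: the matrices $\Pi_k$ do not stretch a fixed vector.}
We claim that
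\begin{equation}\label{stretch}
\bigl\|\max_k|\Pi_kw|\bigr\|_{4m}\leq C|w|\qquad(w\in\R^p).
\end{equation}
Let $|w|=1$, $w_k=\Pi_kw\neq0$ and $x=w_{k-1}/|w_{k-1}|$. By \eqref{recursion},
\[
|w_k|^2=|w_{k-1}|^2(1+\xi),\qquad \xi=-2(T_{k-1}x)^\top U_kx+|T_{k-1}U_kx|^2 .
\]
If $\pi_k=0$ then $\xi=0$. If $\pi_k=1$, then \eqref{U} shows that
\[
|T_{k-1}U_kx|\leq\frac2n\,|T_{k-1}J_k^\top Z_k|\,|\langle J_kx,Z_k\rangle|+\frac{CH}{n}.
\]
Since $[T_{k-1}]\leq4H$, condition \eqref{tail} and the Cauchy--Schwarz inequality yield
\[
\bigl\|\,|T_{k-1}U_kx|^2\bigr\|_{s,k}\leq C(m+s^\gamma)H^2s^\gamma/n^2 .
\]
By \eqref{scales}, this is at most $CHs^\gamma/n$ for $2\leq s\leq4m$. For $s=2$ it is at most $CmH^2/n^2\leq C/n$. Together with Step 2, this gives
\[
\|\xi\|_{s,k}\leq\frac{CHs^\gamma}{n}\quad(2\leq s\leq4m),\qquad
\E_k\xi\leq8H\|\E_kU_k\|+\frac Cn .
\]
Apply Lemma \ref{binomial} under $\E_k$, with $\eta=1$, $N=4m$ and $\alpha=b=CH/n$. Here $bN^\gamma\leq C\eps^2$ and $N^2b^2\leq Cm/n$. We obtain
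\[
\E_k|w_k|^{8m}\leq e^{m\beta_k}|w_{k-1}|^{8m},\qquad \beta_k=C\bigl(H\|\E_kU_k\|+1/n\bigr).
\]
The $\beta_k$ are predictable, and $\sum_k\beta_k\leq C(H\delta+1)\leq C$. Thus $|w_k|^{8m}\exp(-m\sum_{l\leq k}\beta_l)$ is a nonnegative supermartingale starting at $1$. Its maximal inequality gives $\Prob[\max_k|w_k|>Cu]\leq u^{-8m}$ for $u\geq1$, and integration proves \eqref{stretch}.

\emph{Step 4: bilinear forms.}
By \eqref{recursion}, \eqref{stretch} and Lemma \ref{transform},
\begin{equation}\label{bilinear}
\bigl\|\max_k|x^\top\cE_ky|\bigr\|_{2m}\leq C\delta|x||y| .
\end{equation}
Since $\Pi_kx-x=-T\cE_kx$, Lemma \ref{averaging} now gives
\begin{equation}\label{nearidentity}
\bigl\|\max_k|\Pi_kx-x|\bigr\|_{2m}\leq C\delta[T]\,|x|\leq C\eps|x| .
\end{equation}
Define $\cE=\cE_n$ and $\cR=\cE_n-\sum_kU_k^0$. With $x_k=\Pi_{k-1}x$ and $y_k=\Pi_{k-1}y$,
\[
x^\top\cR y=\sum_kx_k^\top(U_k-U_k^0)y_k+\sum_k(x_k-x)^\top U_k^0y_k+\sum_kx^\top U_k^0(y_k-y).
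\]
By Lemma \ref{transform}, Step 2, \eqref{stretch} and \eqref{nearidentity}, each sum has $L^m$ norm at most $C\eps\delta|x||y|$. This proves \eqref{isotropic}.

\emph{Step 5: the truncation is rarely active.}
Let $\Omega_0=\{\chi_1=\dots=\chi_n=1\}$. On this event $F_n=\widehat F$, and the remaining assertions of the proposition hold by construction. There are four ways in which $\Omega_0$ can fail.

First, \eqref{bilinear} and Lemma \ref{averaging} give
\[
\bigl\|\max_k[T_k-T]\bigr\|_m\leq C\delta[T]^2\leq C\eps H .
\]
As $[T]\leq3H$, Markov's inequality shows that $\Prob[\max_k[T_k]>4H]\leq(C\eps)^m$.

Second, for a deterministic vector $w$, \eqref{bilinear} and \eqref{stretch} give
\begin{equation}\label{frozen}
\Bigl\|\,|w^\top(T_{k-1}-T)w|+\frac{|T_{k-1}w|^2}{n}\Bigr\|_m\leq C\Bigl(\delta+\frac1n\Bigr)|Tw|^2\leq C\delta|Tw|^2 .
\end{equation}
The vector $Z_k$ is independent of $T_{k-1}$, and $m\geq2$. Minkowski's integral inequality therefore yields
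\[
\|\bar Y_k\|_m\leq C\delta\,\bigl\|\,|TZ_k|^2\bigr\|_2\leq C\delta\|T\|_{\HS}^2\leq C\eps^2\delta n .
\]
Hence $\Prob[\sum_k\bar Y_k>\eps\delta n^2]\leq(C\eps)^m$.

Third, \eqref{frozen} and independence also give
\[
\|Y_k\|_m\leq C\delta\,\bigl\|\,|TZ_k|^2\bigr\|_m\leq C\delta m^\gamma H^2=C\eps^2n\sqrt{m^{2\gamma-1}/n}.
\]
Since $m^{2\gamma-1}\leq n$ and $m\geq2$,
\[
\sum_k\Prob[Y_k>\eps n]\leq n(C\eps)^m\,\frac{m^{2\gamma-1}}{n}\leq(C\eps)^m .
\]

Finally, $|Q_k|\leq\bigl|\,|T|^{1/2}Z_k\bigr|^2+r$. For $s=m+\log n$, it follows from \eqref{tail}, \eqref{spectral} and \eqref{scales} that
\[
\|Q_k\|_s\leq C(r+s^\gamma H)\leq C\bigl(\eps^2n+m^\gamma H+\sqrt n\,H\bigr)\leq C\eps n .
\]
Thus $\sum_k\Prob[|Q_k|>n/4]\leq n(C\eps)^s\leq(C\eps)^m$, provided that $C\eps\leq1/e$. Adding the four bounds completes the proof.
\end{proof}

We can now prove the results stated in the introduction.

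\begin{proof}[Proof of Theorem \ref{expansion}]
With $\cE$ and $\cR$ from Proposition \ref{key}, put
\[
\Xi_1=\sum_{l\geq0}\frac{|ABR^l\cE\mu|}{(4H)^l},\qquad
\Xi_2=\sum_{l\geq0}\frac{\|ABR^l\cE B\|}{(4H)^l}.
\]
Note that $[ABR^l]\leq(2H)^l[AB]$. By \eqref{isotropic}, \eqref{scales} and Lemma \ref{averaging}, the following six bounds hold when each left-hand side is replaced by its $L^m$ norm:
\begin{gather*}
|\mu^\top\cE\mu|\leq C\delta,\qquad \|B\cE B\|\leq C\eps H,\qquad |B\cE\mu|\leq C\eps,\\
\Xi_1\leq C\delta[AB],\qquad \Xi_2\leq C\eps[AB],\qquad |AB\cR\mu|\leq C\eps\delta[AB].
\end{gather*}
After increasing $C$, Markov's inequality shows that they hold together with probability at least $1-e^{-m}/2$. For small $\eps$ we also have $\Prob[\Omega_0]\geq1-e^{-m}/2$. We work on the intersection of these events, which has probability at least $1-e^{-t}$.

There $\|G\|\leq3H$ and $|f|\leq C\delta$, so $4H|f|\leq C\eps\leq1/2$. Lemma \ref{algebra} applies with $F=\widehat F$, and \eqref{exact} gives $|\Delta|\leq2|B\cE\mu|\leq1$. Rewrite \eqref{exact} as
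\[
(I-hR)\Delta=-B\cE(\mu+hB\Delta).
\]
Since $R$ commutes with $B$ and $|h|\,\|R\|<1$,
\[
A\Delta=-\sum_{l\geq0}h^lABR^l\cE(\mu+hB\Delta).
\]
Consequently,
\[
|A\Delta+AB\cE\mu|\leq4H|h|\,\Xi_1+|h|\,\Xi_2\leq C\eps\delta[AB].
\]
Now $|AB\cE\mu|\leq\Xi_1$. Also $-B\cE\mu=\Gamma-B\cR\mu$, because $B\mu=0$. Hence $|A\Delta|\leq C\delta[AB]$ and $|A(\Delta-\Gamma)|\leq C\eps\delta[AB]$. This is \eqref{expansionbound}, since
\[
\delta[AB]=\bigl(\|AB\|_{\HS}+\sqrt m\,\|AB\|\bigr)/\sqrt n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{eps},
\[
\eps^2\leq\frac{i+S+t\kappa}{n}+\Bigl(\frac{V\sqrt\kappa}{n}\Bigr)^2+C\,\frac{t^{2\gamma-1}}{n}+C\Bigl(\frac{V^{2-1/\gamma}}{n}\Bigr)^{2\gamma}.
\]
If the constant in \eqref{new} is large enough, then $\eps\leq c$ and the right-hand side of \eqref{rate} is at most $q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cases}]
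For i.i.d.\ data, $V^2=\Var(Z_1^\top TZ_1)$. Letwin \cite[Theorem 1.2]{letwin} proved that $\Var(Z^\top MZ)\leq8\|M\|_{\HS}^2$ for every isotropic log-concave $Z$ and every symmetric $M$; see also \cite{bkl}. In case (b), the same inequality with a constant $C$ follows by expanding the variance. In both cases \eqref{spectral} gives $V^2\leq C(i+S)\leq n$. Hence $\tau\leq2t$, and Theorem \ref{expansion} with $A=I$ proves (a) and (b).

In case (c), the bound $|Q_k|\leq\bigl|\,|T|^{1/2}Z_k\bigr|^2+r$ and \eqref{tail} give $V\leq Cr\leq C(i+S)$. Now apply Theorem \ref{main} with $\gamma=1$.
\end{proof}

The result of \cite{letwin} is used only in case (a). For $t\geq\log p$ it can be replaced by Klartag's bound $C\log p$ on the Poincar\'e constant of an isotropic log-concave law \cite{klartag}, which gives $V^2/n\leq\log p\leq t$.

\begin{proof}[Proof of Theorem \ref{lower}]
It suffices to show that, for an absolute constant $c_1>0$,
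\begin{equation}\label{goal}
\Prob\bigl[|\Gamma|^2\geq c_1(S+\tau\kappa)/n\bigr]>2e^{-t}.
\end{equation}
Indeed, by Theorem \ref{expansion}, outside an event of probability $e^{-t}$ we have
\[
\sqrt2\,\sin\theta\geq|\Delta|\geq|\Gamma|-C\eps\sqrt{(S+\tau\kappa)/n}.
\]
Choose $j$ with $B_{jj}^2=\kappa$. We use the following standard fact. If $L$ is a linear combination of fixed vectors whose coefficients are independent standard Gaussians or independent random signs, then $\E|L|^4\leq3(\E|L|^2)^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{PZ}
\Prob\bigl[|L|^2\geq\tfrac12\E|L|^2\bigr]\geq\tfrac1{12}.
\end{equation}

\emph{Gaussian data.} Here $V^2=2\|T\|_{\HS}^2\leq4\eps^2n$, so $\tau\leq2t$. Condition on all coordinates of the $Z_k$ except the $i$-th. Then $\Gamma$ is centred Gaussian with covariance
\[
M=\sum_k(n+Q_k)^{-2}BZ_kZ_k^\top B .
\]
By Chebyshev's inequality, the inequalities
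\[
\max_k|Q_k|\leq n/4,\qquad \sum_k|BZ_k|^2\geq nS/2,\qquad \sum_k\langle Z_k,\mu_j\rangle^2\geq n/2
\]
hold together with probability at least $1-64\eps^2-16/n\geq1/2$. They imply $\tr M\geq S/(4n)$ and $\|M\|\geq\kappa/(4n)$. The conditional probability of $|\Gamma|^2\geq\frac12\tr M$ is at least $1/12$, and that of $|\Gamma|^2\geq t\|M\|$ is at least $\Prob[\chi_1^2\geq t]$. Both exceed $4e^{-t}$ for $t\geq t_0$. Taking the larger of the two thresholds proves \eqref{goal}.

\emph{A law with $V=v$.} Let $r'=\sum_{l\neq i,j}|T_{ll}|$. By \eqref{spectral}, $r'\geq r-1-\sqrt\kappa$, so $v=ar'$ for some $a\in[0,1/2]$. Take independent random signs $\sigma_1,\dots,\sigma_p$, put $\rho=\sigma_i\sigma_j$, and let
\[
Z=\sigma_i\mu_i+\sigma_j\mu_j+\sum_{l\neq i,j}\sigma_l\sqrt{1+a\rho\,\sign T_{ll}}\;\mu_l .
\]
This vector is centred and has covariance $I$. Given $\sigma_i$ and $\sigma_j$, its other coordinates are independent, symmetric and bounded by $\sqrt{3/2}$. It is therefore sub-Gaussian with an absolute constant.

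Let $Z_k$ be independent copies of $Z$, with corresponding signs $\rho_k$, and let $X_k=\Sigma^{1/2}Z_k$. Then $Q_k=v\rho_k$, so $V=v\leq\eps n$, and
\[
\langle\Gamma,\mu_j\rangle=-B_{jj}\sum_k\frac{\rho_k}{n+v\rho_k}
=B_{jj}\,\frac{n}{n^2-v^2}\Bigl(v-\sum_k\rho_k\Bigr).
\]
The standard lower bound for binomial tails states that $\Prob[\sum_k\rho_k\leq-u\sqrt n]\geq ce^{-Cu^2}$ for $0\leq u\leq\sqrt n/2$. Since $t_0\leq t\leq n$, the event $\sum_k\rho_k\leq-c_2\sqrt{tn}$ has probability greater than $24e^{-t}$ for a small absolute constant $c_2$. On this event,
\[
\langle\Gamma,\mu_j\rangle^2\geq\kappa\,(v^2+c_2^2tn)/n^2 .
\]
Now condition on the $i$-th and $j$-th coordinates of all the $Z_k$. The remaining coordinates of $\Gamma$ form a sum of fixed vectors with independent random signs, whose mean squared norm is at least $(S-\kappa)/(4n)$. By \eqref{PZ}, with probability greater than $2e^{-t}$,
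\[
|\Gamma|^2\geq\frac{\kappa\,(v^2+c_2^2tn)}{n^2}+\frac{S-\kappa}{8n}\geq c_1\frac{S+\tau\kappa}{n}.
\]
This proves \eqref{goal}.
\end{proof}

\end{document}
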